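# Lossless Bayesian Bootstraps from Small Random Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-subsetting versions of the Bayesian bootstrap approximate the posterior distribution of a centered functional, whereas the lossless method of Barrientos and Peña reads all $n$ observations. We determine how many observations must be read, with no preliminary pass over the data, to obtain one exact draw from this centered posterior. We consider full-rank $C^\beta$ transformations of smooth convex M-functionals with bounded scores, and datasets that satisfy known nondegeneracy bounds. In the worst case over these functionals and datasets, the optimal expected number is of order $n^{(3-\beta)/2}$ for $1<\beta<3$, $\log n$ for $\beta=3$, and $1$ for $\beta>3$. The last case includes linear and logistic regression with bounded data. For the mean, the cost rises to order $\sqrt n$ without a known lower bound on the variance, and to $n$ without a bound on the data. We count data access only, not arithmetic.

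## 1 Introduction

When a dataset does not fit in memory, retrieving observations can be the main cost of a statistical analysis. Resampling methods are especially affected, because each replicate usually involves every observation. Data-subsetting methods reduce this cost and accept an approximation error in exchange. It is natural to ask how much of the data must be read to have no error at all.

The bag of little bootstraps (Kleiner et al., 2014) and the subsampled double bootstrap (Sengupta et al., 2016) run rescaled bootstraps on subsets of size $b$. Barrientos and Peña (2020) adapt them to the Bayesian bootstrap (BB; Rubin, 1981), obtaining the bag of little Bayesian bootstraps (BLBB) and the subsampled double Bayesian bootstrap (SDBB). Their guarantees are asymptotic and concern a centered, Hadamard differentiable functional. In their experiments, $b$ ranges from $n^{0.6}$ to $n^{0.8}$. They also give a lossless (exact) algorithm. It processes every subset and applies only to functions of finitely many expectations.

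In this paper, we show that lossless inference for the centered functional is possible from subsets of random size, and we find the optimal order of their expected size. For sufficiently smooth functionals, under known boundedness and nondegeneracy conditions, the expected size does not grow with $n$. This covers logistic regression, which the earlier lossless algorithm does not handle. Differentiability alone is not enough: for every $\gamma<1$, there is a continuously differentiable function of a mean for which every lossless sampler needs more than $n^\gamma$ observations on average when $n$ is large. The transition occurs at three derivatives.

Our methods build on Bernoulli factories, which turn coins of unknown bias into a coin whose bias is a given function of it (Keane and O'Brien, 1994; Nacu and Peres, 2005). The closest result is due to Holtz et al. (2011). For noninteger $a$, they characterize $C^a$ functions of one bias by a tail bound of order $m^{-a/2}$ on the number of tosses, and this is the origin of our exponent. Paes Leme and Schneider (2022) study several coins, and Koskela et al. (2025) combine factories with the debiasing scheme of Rhee and Glynn (2015). Our target is a continuous distribution that depends on the whole empirical measure, so we need an infinite-dimensional factory with bounds uniform in $n$. We also need a lower bound on the expected cost that is sharp at the critical, integer smoothness.

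Other exact methods with sublinear cost solve different problems. Devroye (1988) generates sums of variables with a known distribution in constant expected time. Bierkens et al. (2019) use control variates computed from the full data to run a Markov process with the correct stationary law. Strathmann et al. (2015) estimate posterior expectations without bias from subsets, but do not produce posterior draws.

Section 2 describes the sampler, the lower bounds, and an extension to the Dirichlet process. Section 3 discusses limitations. Formal statements and complete proofs are in the supplementary material that follows it.

## 2 Lossless data-subsetting strategies for the Bayesian bootstrap

Let $X_1,\dots,X_n$, $n\ge2$, be fixed observations in a space $\mathbb X$, with empirical measure $\mathbb P_n$. The BB is $P_n^{\rm BB}=\sum_iW_i\delta_{X_i}$ with $(W_1,\dots,W_n)\sim{\rm Dirichlet}(1,\dots,1)$. For a functional $T$, let $\Pi$ be the distribution of

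$$\phi_T=\sqrt n\,\{T(P_n^{\rm BB})-T(\mathbb P_n)\}$$

given the data. This is the distribution addressed by the theory for the BLBB and SDBB.

A *sampler* reads observations one at a time and then returns a value $Z$. Its choice of indices, its decision to stop, and its output may depend on a random seed and on the values already read. It has no precomputed summaries. We write $N\le n$ for the number of distinct observations it reads, and call it *lossless* on a dataset if $Z\sim\Pi$.

We write $Pf=\int f\,dP$. A function is $C^a$ if its derivatives up to order $\lceil a\rceil-1$ are bounded and the last is Hölder with exponent $a-\lceil a\rceil+1$. Thus $C^3$ requires a Lipschitz second derivative.

We consider $T(P)=g(\theta(P))$, where $\theta(P)\in\mathbb R^p$ is the unique zero of $\theta\mapsto P\psi_\theta$, or $0$ if there is no unique zero. We fix a compact set $\Theta\subset\mathbb R^p$ and $\kappa\in(0,1]$, and assume the following.

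**(A)** The score is $\psi_\theta(x)=\nabla_\theta\ell(x,\theta)$, where $\ell$ is measurable in $x$, and convex and infinitely differentiable in $\theta$. The score and each of its $\theta$-derivatives are bounded, uniformly in $x\in\mathbb X$ and in $\theta$ on compact sets. We denote the Hessian of $\ell$ by $\dot\psi_\theta$.

**(B)** The map $g:\mathbb R^p\to\mathbb R^q$ is measurable. On a neighborhood of $\Theta$, it is $C^\beta$ for some $\beta>1$ and its Jacobian $\dot g$ has rank $q$.

We call $P$ *regular* if, for some $\theta\in\Theta$,

$$P\psi_\theta=0,\qquad P\dot\psi_\theta\succeq\kappa I,\qquad P\psi_\theta\psi_\theta^\top\succeq\kappa I.$$

By convexity, this $\theta$ is $\theta(P)$. A dataset is regular if $\mathbb P_n$ is. In other words, the estimate lies in $\Theta$ and the two matrices in its sandwich variance are nondegenerate. The sampler knows $n,\ell,g,\Theta$, and $\kappa$.

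**Example 1.** For bounded $\rho$, the loss $|\theta-\rho(x)|^2/2$ gives the functionals $g(\int\rho\,dP)$ in the lossless class of Barrientos and Peña (2020). For bounded $x=(y,u)$, the losses $(y-u^\top\theta)^2/2$ and $\log(1+e^{u^\top\theta})-yu^\top\theta$ give linear and logistic regression. In these two cases, $g$ is the identity and $\beta$ can be taken as large as we wish.

### 2.1 A lossless subsampled Bayesian bootstrap

Define

$$r_\beta(n)=\begin{cases}n^{(3-\beta)/2},&1<\beta<3,\\ \log n,&\beta=3,\\ 1,&\beta>3.\end{cases}$$

Under (A) and (B), Theorem 1 gives a sampler that is lossless on every regular dataset and satisfies $EN=O(r_\beta(n))$.

The construction has three steps. First, we find a saddlepoint approximation $\tilde\Pi$ such that $\Pi\ge(1-C_*/n)\tilde\Pi$ as measures. The remaining mass is so small that we can afford to read the full dataset whenever it is needed. Second, we show that the log-density defining $\tilde\Pi$ has $\beta-1$ derivatives in $\mathbb P_n$, with bounds that do not depend on $n$. This is where centering is essential. Third, we draw from $\tilde\Pi$ by rejection, making each decision with unbiased estimates computed from random subsets. The Poisson device in step 2 of Figure 1 is borrowed from Beskos et al. (2006).

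> 1. With probability $C_*/n$, read all the data and return a draw from the distribution proportional to $\Pi-(1-C_*/n)\tilde\Pi$.
> 2. Otherwise, repeat the following until a value is returned.
>    - Draw $z\in\mathbb R^{q+p}$ with density proportional to $e^{-\gamma|z|^2}$ on $|z|\le\delta\sqrt n$.
>    - Take a Poisson number of coins, with mean $L(1+|z|^2)$.
>    - For each coin, sample a random number of observations with replacement. Compute from them a $[0,1]$-valued unbiased estimate of $f_z(\mathbb P_n)$, and use it as the probability of heads.
>    - If no coin shows heads, return the first $q$ coordinates of $z$.

**Figure 1.** Monte Carlo algorithm for one lossless draw. The constants and the functions $f_z$ are defined in Section S1.

### 2.2 Lower bounds for the subset size

Theorem 2 shows that the order $r_\beta(n)$ cannot be improved for any $\beta>1$. It suffices to take observations in $\{-1,1\}$, their mean $\theta(P)$, and $g(\theta)=\theta+\theta_+^\beta$, where $\theta_+=\max(\theta,0)$. The bound applies to all adaptive samplers, and it holds on average over datasets of independent fair signs.

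A small deterministic subset size is impossible even for the mean. Take $\Theta=[-1,1]$, $\kappa=1/2$, and an even number $n\ge4$ of signs that sum to zero. The event $\phi_T<-\sqrt n(1-2/n)$ has positive probability, but becomes impossible if any $+1$ is changed to $-1$. A lossless sampler must therefore read all $n/2$ positive observations before returning such a value.

### 2.3 Lossless inference without regularity bounds

Theorem 3 gives the cost of dropping each kind of prior knowledge when $T$ is the mean. If the observations are arbitrary real numbers, all of them must be read. If they lie in $[0,1]$ but the sampler must be lossless on every dataset, the optimal expected cost on datasets with variance at least $\kappa$ is of order $\sqrt n$. If the sampler may also rely on that variance bound, the expected cost is bounded, by Theorem 1.

### 2.4 Extension to the Dirichlet process

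Under a Dirichlet process prior with concentration $\alpha$ and known base measure $H$ on $\mathbb X$, the posterior $P_n^{\rm DP}$ is a Dirichlet process with concentration $\nu=\alpha+n$ and mean $P=(\alpha H+n\mathbb P_n)/\nu$. A draw from $P$ costs at most one observation. Whenever $P$ is regular, the same algorithm draws exactly from the law of $\sqrt\nu\{T(P_n^{\rm DP})-T(P)\}$, and its cost bound does not depend on $\alpha$ or $H$.

## 3 Discussion

We have determined the data-access cost of one lossless draw under (A), (B), and regularity. For linear and logistic regression with bounded data, an exact draw reads fewer observations on average than one approximate SDBB draw with $b\to\infty$, once $n$ is large.

These results do not bound running time. The sampler averages over orderings of a subset and evaluates integrals exactly, and its constants may be large. It also does not produce the center $T(\mathbb P_n)$, which must be computed once if uncentered draws are wanted. That computation can be used to verify regularity, but our lower bounds do not apply to samplers that are given its output.

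Future work could seek an implementation with bounded expected running time, determine the dependence on $p$ and $\kappa$, and extend Theorem 3 to regression.

## Supplementary Material

Section S1 proves the upper bound, Section S2 the matching lower bound, and Section S3 the results for the mean. The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $n$, $\nu$, or the data.

### S1 The lossless sampler

**Theorem 1.** *Under (A) and (B), there is a sampler that is lossless on every regular dataset and satisfies $EN\le Cr_\beta(n)$ on every dataset. The same holds for $\sqrt\nu\{T(P_n^{\rm DP})-T(P)\}$ in Section 2.4, with regularity required of $P$. The constant depends only on $\ell,g,\beta,\Theta$, and $\kappa$.*

We treat both cases together, since the BB corresponds to $\nu=n$ and $P=\mathbb P_n$. The first lemma constructs the coins. It combines debiasing with Richardson extrapolation over subset sizes (cf. Bickel and Yahav, 1988).

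**Lemma 1.** *Let $\Phi$ be a measurable map from $\mathbb X$ to a separable Hilbert space $\mathcal H$ with $\|\Phi\|\le C_0$. Let $a,\epsilon>0$, and let $f:\mathcal H\to[\epsilon,1-\epsilon]$ have $C^a$ norm at most $C_0$. A Bernoulli variable with mean $f(P\Phi)$ can be generated from $M$ independent draws from an unknown $P$, where $\Pr(M>m)\le Cm^{-a/2}$ and $C$ depends only on $a,\epsilon,C_0$.*

*Proof.* Let $r=\lceil a\rceil$. Solve the Vandermonde system $\sum_{i=0}^rc_i=1$ and $\sum_{i=0}^rc_i2^{-ij}=0$ for $1\le j\le r$. Let $h_k$ be the average of $\Phi$ over the first $k$ draws, and set

$$R_m=\sum_{i=0}^rc_if(h_{2^im}).$$

Let $Y_m$ be the average of $R_{2m}-R_m$ over all orderings of the first $m'=2^{r+1}m$ draws. We claim that, for every value of these draws,

$$|Y_m|\le C_1m^{-a/2}.\tag{1}$$

Write $E^*$ for the average over orderings. For $k\le m'$, we have $E^*\|h_k-h_{m'}\|^2\le C_0^2/k$. Reveal the first $k$ entries of the ordering one at a time. Two possible values of an entry can be coupled by a transposition, which changes at most one of the first $k$ elements. The Doob martingale of $\|h_k-h_{m'}\|$ therefore has increments at most $2C_0/k$, and Azuma's inequality gives

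$$E^*\|h_k-h_{m'}\|^s\le C_sk^{-s/2}\qquad(s>0).\tag{2}$$

Expand $f(h_k)$ around $h_{m'}$ to degree $r-1$. By (2), the remainder has average $O(k^{-a/2})$. The term of degree $j$ is $k^{-j}$ times a sum over $j$-tuples of indices in $\{1,\dots,k\}$. The average of a summand depends only on the pattern of ties in its tuple, and a pattern with $d$ distinct indices occurs $k(k-1)\cdots(k-d+1)$ times. Hence the averaged Taylor polynomial is a polynomial in $1/k$ of degree at most $r$, with coefficients that do not depend on $k$. Both $R_m$ and $R_{2m}$ extract its constant term. These terms cancel, which proves (1).

Let $\bar R$ be the average of $R_{m_0}$ over orderings of the first $2^rm_0$ draws. By (2), it differs from $f(h_{2^rm_0})$ by at most $Cm_0^{-\min(a,1)/2}$. Put $p_j=(2C_1/\epsilon)(2^jm_0)^{-a/2}$ for $j\ge0$. Choose $m_0$ so large that $\bar R\in[\epsilon/2,1-\epsilon/2]$ always and $\sum_jp_j\le1$.

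With probability $p_j$, set $\hat f=\bar R+Y_{2^jm_0}/p_j$. With the remaining probability, set $\hat f=\bar R$. Then $\hat f\in[0,1]$ by (1), and

$$E\hat f=ER_{m_0}+\sum_{j\ge0}E(R_{2^{j+1}m_0}-R_{2^jm_0})=f(P\Phi)$$

by the law of large numbers. Return a Bernoulli variable with mean $\hat f$. Level $j$ uses $2^{r+1+j}m_0$ draws, which gives the tail bound. ∎

**Saddlepoint quantities.** Let $\Omega$ be the product of an open ball containing $\Theta$ and a ball $\{|\lambda|<\lambda_0\}\subset\mathbb R^p$, with $\lambda_0$ so small that $|\lambda^\top\psi_\theta(x)|\le1/2$ on $\Omega$. Let $\Phi(x)$ be the function on $\Omega$ given by

$$\Phi(x)(\theta,\lambda)=\left(\log\{1+\lambda^\top\psi_\theta(x)\},\ \frac{\dot\psi_\theta(x)}{1+\lambda^\top\psi_\theta(x)}\right),$$

and write $P\Phi=(K_P,B_P)$. Take $\mathcal H$ to be an $L^2$-Sobolev space on $\Omega$, of order high enough that evaluation $(h,\theta,\lambda)\mapsto h(\theta,\lambda)$ has $\lceil\beta\rceil+4$ continuous derivatives. By (A), $\Phi$ is bounded in every Sobolev norm. By Rellich's theorem, the closure $\mathcal K$ of $\{P\Phi:P\text{ regular}\}$ is compact in $\mathcal H$.

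For $h=(K,B)$ near a point of $\mathcal K$, define $\vartheta(h)$ by $\partial_\lambda K(\vartheta,0)=0$. For $\theta$ near $\vartheta(h)$, define $\lambda(h,\theta)$ by $\partial_\lambda K(\theta,\lambda)=0$. At this value of $\lambda$, put

$$\mathcal I(h,\theta)=K(\theta,\lambda),\qquad\Sigma(h,\theta)=-\partial_\lambda^2K(\theta,\lambda),\qquad J(h,\theta)=\frac{\det B(\theta,\lambda)}{\sqrt{\det\Sigma(h,\theta)}}.$$

The implicit function theorem justifies these local definitions. Indeed, for regular $P$, at $(\theta(P),0)$ we have $\partial_\lambda K_P=0$, $\partial_\theta\partial_\lambda K_P=B_P\succeq\kappa I$, and $-\partial_\lambda^2K_P\succeq\kappa I$. These properties pass to limit points because $\Theta$ is compact.

We can therefore cover $\mathcal K$ by finitely many open balls and choose $\delta_0>0$ with the following property. On each ball, for $|\theta-\vartheta(h)|\le\delta_0$, all these functions have $\lceil\beta\rceil+2$ bounded derivatives, $\Sigma\succeq cI$, and $J\ge c$. If $h=P\Phi$ with $P$ regular, then $\vartheta(h)=\theta(P)$ and $\lambda(h,\theta)$ is the unique maximizer of the concave function $K_P(\theta,\cdot)$. The values at such $h$ thus do not depend on the ball.

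For such $h$, we have $K_P(\cdot,0)\equiv0$. Hence $\mathcal I$ and its gradient vanish at $\theta(P)$, where its Hessian is $B\Sigma^{-1}B\succeq cI$. After decreasing $\delta_0$, it follows that for $|u|\le\delta_0$,

$$\mathcal I(h,\vartheta(h)+u)=u^\top A(h,u)u,\qquad A(h,u):=\int_0^1(1-s)\nabla^2_\theta\mathcal I(h,\vartheta(h)+su)\,ds\succeq cI.\tag{3}$$

We also arrange that $P\dot\psi_\theta\succeq\kappa I/2$ and $P\psi_\theta\psi_\theta^\top\succeq\kappa I/2$ on the closure of $U=\{\theta:|\theta-\theta(P)|<\delta_0\}$.

Let $G$ be a gamma process with shape measure $\nu P$, so that $Q=G/G(\mathbb X)$ is the required Dirichlet process. Put $S(\theta)=\int\psi_\theta\,dG$, with Jacobian $\dot S(\theta)$. The next lemma is a uniform version, for gamma weights, of the saddlepoint formula for M-estimators (Field, 1982; Skovgaard, 1990). For the BB, $e^{-n\mathcal I}$ is the empirical likelihood ratio (Owen, 2001).

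**Lemma 2.** *Let $P$ be regular, $h=P\Phi$, and $\nu\ge C$. For fixed $\delta'\in(0,\delta_0)$, $S$ has a zero within $\delta'$ of $\theta(P)$ with probability $1-O(1/\nu)$. Almost surely, any zero in $U$ equals $\theta(Q)$. The subprobability distribution of this zero has density*

$$(\nu/2\pi)^{p/2}e^{-\nu\mathcal I(h,\theta)}J(h,\theta)\{1+O(1/\nu)\},\qquad\theta\in U.$$

*The error terms are uniform in $P$ and $\theta$.*

*Proof.* We have ${\rm Var}(\int f\,dG)=\nu Pf^2$. Applying this to the derivatives of $\psi$ and using the Sobolev embedding gives $E\sup_{\theta\in U}|S(\theta)/\nu-P\psi_\theta|^2\le C/\nu$. Moreover, $u^\top P\psi_{\theta(P)+u}\ge\kappa\delta'^2/2$ when $|u|=\delta'$. Thus, with probability $1-O(1/\nu)$, the gradient $S$ points outward on this sphere and has a zero inside it.

For $\theta\in\bar U$ and a unit vector $e$, the set $\{x:e^\top\dot\psi_\theta(x)e>\kappa/4\}$ has positive $P$-mass, and hence positive $G$-mass almost surely. On this set, the quadratic form stays positive under uniformly small changes of $(\theta,e)$. A finite cover shows that $\dot S\succ0$ throughout $U$ almost surely. So $S$ maps $U$ diffeomorphically onto an open set, and by convexity a zero in $U$ is its only zero.

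Fix $\theta\in U$ and omit it from the notation. The gamma Laplace functional is $Ee^{-\int f\,dG}=e^{-\nu P\log(1+f)}$, for bounded complex $f$ with ${\rm Re}\,f\ge-3/4$. Differentiate it $p$ times at $f=\zeta^\top\psi$, in the directions of the entries of $\dot\psi$, where $\zeta=\lambda+it$ and $|\lambda|<\lambda_0$. This gives

$$E[\det\dot S\,e^{-\zeta^\top S}]=\nu^pe^{-\nu P\log(1+\zeta^\top\psi)}\{D(t)+O(1/\nu)\},\qquad D(t)=\det P\frac{\dot\psi}{1+\zeta^\top\psi}.\tag{4}$$

The leading term arises when each derivative brings down a new factor $\nu$. All other terms have at most $p-1$ such factors, and they are bounded uniformly in $t$ because $|1+\zeta^\top\psi|\ge1/2$.

Put $\tilde\psi=\psi/(1+\lambda^\top\psi)$ and $w(t)=-\nu P\log(1+it^\top\tilde\psi)$. The exponential in (4) equals $e^{-\nu K_P(\theta,\lambda)+w(t)}$. We have $|\tilde\psi|\le C$ and $P\tilde\psi\tilde\psi^\top\succeq cI$. Since $\log(1+sy)\ge s\log(1+y)$ for $s\in[0,1]$ and $y\ge0$,

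$$|e^{w(t)}|=\exp[-\tfrac\nu2P\log\{1+(t^\top\tilde\psi)^2\}]\le(1+|t|^2)^{-c\nu}.\tag{5}$$

Taking $\lambda=0$ shows that the measure $E[\det\dot S;\,S\in ds]$ has a continuous density $m_\theta(s)$, bounded uniformly in $\theta\in U$.

Let $\varphi$ be continuous with compact support in $U$, and let $k_\varepsilon$ be the $N(0,\varepsilon I)$ density. By a change of variables,

$$\int_U\varphi(\theta)\det\dot S(\theta)\,k_\varepsilon(S(\theta))\,d\theta$$

is bounded by $\sup|\varphi|$. As $\varepsilon\to0$, it tends to the value of $\varphi$ at the zero of $S$ in $U$, or to $0$ if there is none. Taking expectations identifies the required density as $m_\theta(0)$.

Now choose $\lambda=\lambda(h,\theta)$, so that $P\tilde\psi=0$ and $P\tilde\psi\tilde\psi^\top=\Sigma$. Fourier inversion of $e^{-\lambda^\top s}m_\theta(s)$ gives

$$m_\theta(0)=(\nu/2\pi)^pe^{-\nu\mathcal I}\int e^{w(t)}\{D(t)+O(1/\nu)\}\,dt.$$

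Let $w_0=-\nu t^\top\Sigma t/2$. For all real $t$, we have $w-w_0=O(\nu|t|^3)$ and $w-w_0=w_3+O(\nu|t|^4)$, where $w_3=O(\nu|t|^3)$ is a homogeneous cubic. The function $D$ and its first two derivatives are bounded. Also,

$$|e^w-e^{w_0}(1+w-w_0)|\le|w-w_0|^2\max(|e^w|,e^{w_0}).$$

By (5), the integrand is therefore the sum of $e^{w_0}D(0)$, an integrable odd function, and an error bounded by

$$C(\nu^{-1}+|t|^2+\nu|t|^4+\nu^2|t|^6)(1+|t|^2)^{-c\nu}.$$

The error integrates to $O(\nu^{-p/2-1})$. The first term integrates to $(2\pi/\nu)^{p/2}J$, and $J\ge c$. ∎

Call a family of functions of regular $P$ *uniformly $a$-smooth* if its members have the form $f(P\Phi)$, with $f$ ranging over a bounded subset of $C^a(\mathcal H)$. It suffices to check this on each ball of our finite cover. We can then join the local functions with a smooth partition of unity on $\mathcal K$, built from finitely many radial bump functions.

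**Lemma 3.** *There are constants $\delta,\gamma,C_*>0$, symmetric matrices $\mathcal A_v(P)\succeq2\gamma I$, and scalars $d_v(P)$, indexed by $v\in\mathbb R^{q+p}$ with $|v|\le\delta$, with the following properties. Both families are uniformly $(\beta-1)$-smooth. Let $\tilde\Pi$ be the law of the first $q$ coordinates under the density proportional to*

$$\exp\{-z^\top\mathcal A_{z/\sqrt\nu}(P)z+d_{z/\sqrt\nu}(P)\},\qquad|z|\le\delta\sqrt\nu.\tag{6}$$

*For regular $P$ and $\nu\ge C_*$, the law $\Pi$ of $\sqrt\nu\{T(Q)-T(P)\}$ satisfies $\Pi\ge(1-C_*/\nu)\tilde\Pi$.*

*Proof.* By mollifying $\dot g^\top$, choose a smooth $p\times q$ matrix function $\Xi$ such that $\dot g\,\Xi$ is invertible near $\Theta$. Define

$$\Gamma_\theta(u,\eta)=\big(g(\theta+u)-g(\theta),\ u+\Xi(\theta)\eta\big),\qquad(u,\eta)\in\mathbb R^p\times\mathbb R^q.$$

Its Jacobian at the origin is invertible. By compactness and the inverse function theorem, there is $\delta>0$ such that, for all $\theta$ near $\Theta$, it has a local inverse $y(\theta,v)=(u,\eta)$ on $|v|\le\delta$. This inverse is jointly $C^\beta$, satisfies $|u|<\delta_0$, and has a range that contains a fixed ball around the origin.

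Write $y(\theta,v)=M(\theta,v)v$, where $M(\theta,v)=\int_0^1\partial_vy(\theta,sv)\,ds$. Both $M$ and $\partial_vy$ are $C^{\beta-1}$, and their singular values are bounded below if $\delta$ is small. With $\theta=\vartheta(h)$ and $(u,\eta)=y(\theta,v)$, set

$$\mathcal A_v=M^\top{\rm diag}\{A(h,u),I/2\}M,\qquad d_v=\log J(h,\theta+u)+\log|\det\partial_vy|.$$

Every factor is a $C^{\beta-1}$ function composed with a $C^\beta$ function of $h$, uniformly in $v$. This proves smoothness, and (3) gives $\mathcal A_v\succeq2\gamma I$ for some $\gamma>0$.

Now let $u=\theta(Q)-\theta(P)$, draw $\eta\sim N(0,I/\nu)$ independently, and put $z=\sqrt\nu\,\Gamma_{\theta(P)}(u,\eta)$. The first $q$ coordinates of $z$ have law $\Pi$. Consider the event that $S$ has a zero in $U$ and $(u,\eta)$ lies in the range of $y(\theta(P),\cdot)$. By Lemma 2, it has probability $1-O(1/\nu)$. By Lemma 2, (3), and a change of variables, the conditional density of $z$ on this event is the normalized density (6) times $1+O(1/\nu)$. The inequality follows. ∎

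*Proof of Theorem 1.* Increase $C_*$ so that $\delta^2C_*\ge1$. If $\nu<C_*$, read all the data. Otherwise, use Figure 1 with $\nu$ in place of $n$ and draws from $P$ in place of draws from $\mathbb P_n$. Step 1 is well defined by Lemma 3 and has expected cost at most $C_*$. If it finds that $P$ is not regular, it returns an arbitrary value.

Let $C_2$ bound $|d_v|$. With $v=z/\sqrt\nu$, define

$$f_z(P)=\frac{z^\top\{\mathcal A_v(P)-\gamma I\}z-d_v(P)+C_2+\gamma}{L(1+|z|^2)}.$$

For a large constant $L$, this lies in $[\gamma/L,1/2]$ for all regular $P$. The family is uniformly $(\beta-1)$-smooth in $z$ and $\nu$. Compose its extensions to $\mathcal H$ with a smooth function that has bounded derivatives, is the identity on this interval, and takes values in $[\gamma/(2L),3/4]$. Lemma 1 then supplies the coins for every $P$.

Given $z$, no coin shows heads with probability $\exp\{-L(1+|z|^2)f_z(P)\}$. For regular $P$, the product of this probability and $e^{-\gamma|z|^2}$ is proportional to (6). Step 2 therefore returns a draw from $\tilde\Pi$, and the algorithm returns a draw from $\Pi$.

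For every $P$, a round succeeds with probability at least $Ee^{-L(1+|z|^2)}\ge c$ and uses at most $C$ coins on average. The expected number of distinct observations read by one coin is at most

$$E\min(M,n)\le1+C\sum_{m=1}^nm^{-(\beta-1)/2}\le Cr_\beta(n).$$

Wald's identity, applied to the independent rounds, completes the proof. ∎

### S2 The lower bound

**Theorem 2.** *Let $\beta>1$, $\mathbb X=\{-1,1\}$, $\ell(x,\theta)=(\theta-x)^2/2$, $g(\theta)=\theta+\theta_+^\beta$, $\Theta=[-1,1]$, and $\kappa=1/2$. Then (A) and (B) hold. For $n\ge n_0(\beta)$, every sampler that is lossless on all regular datasets satisfies $EN\ge cr_\beta(n)$ when the data are independent fair signs. The same bound holds on some fixed regular dataset. Here $c$ depends only on $\beta$.*

Write $E_\mu$ and $\Pr_\mu$ when the data are independent signs with mean $\mu$. Define the third difference

$$\Delta_\delta F=F(\delta)-3F(0)+3F(-\delta)-F(-2\delta).$$

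The next lemma shows that the cost at the single point $\mu=0$ controls these differences at all scales simultaneously. This is what yields the logarithm at $\beta=3$.

**Lemma 4.** *For any sampler, the function $F(\mu)=E_\mu\cos Z$ satisfies*

$$\sum_{k\ge2}4^k|\Delta_{2^{-k}}F|\le CE_0N,$$

*where $C$ is universal.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be the successive values read, continued with fresh signs after the sampler stops. They are independent signs with mean $\mu$, and they are independent of the seed. Thus $N$ is a bounded stopping time for the filtration $\mathcal F_s$ generated by the seed and $\xi_1,\dots,\xi_s$. The likelihood ratio of $\Pr_\mu$ to $\Pr_0$ on $\mathcal F_s$ is $L_s(\mu)=\prod_{i\le s}(1+\mu\xi_i)$.

Put $S_s=\sum_{i\le s}\xi_i$ and $w_s=\cosh(3S_s/\sqrt s)$, with $w_0=0$. We first show that

$$E_0[Nw_N]+\sum_{s\ge1}E_0[w_s;N>s]\le CE_0N.\tag{7}$$

For $s\ge1$, let $y=3|S_s|/\sqrt s$, so that $y/(4s)\le3/4$. Since $\sqrt{s/(s+1)}\le1-1/(4s)$,

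$$\begin{aligned}E_0[(s+1)w_{s+1}\mid\mathcal F_s]&=(s+1)\cosh\Big(\frac3{\sqrt{s+1}}\Big)\cosh\Big(y\sqrt{\frac s{s+1}}\Big)\\&\le(s+C)\cosh\Big(y-\frac y{4s}\Big)\\&\le(s+C)\cosh y-\frac y4\sinh\Big(y-\frac34\Big)\\&\le sw_s+C'-w_s.\end{aligned}$$

The last step holds because $y\sinh(y-3/4)/\cosh y\to\infty$. The final bound also holds for $s=0$. Summing up to time $N$ proves (7).

Fix $\delta=2^{-k}$ and $t=4^k$. For $|\mu|\le2\delta$, write

$$F(\mu)=E_0[L_N(\mu)\cos Z;\,N\le t]+E_\mu[\cos Z;\,N>t].\tag{8}$$

For complex $\zeta$, we have $|1+\zeta\xi_i|\le\exp(\xi_i{\rm Re}\,\zeta+|\zeta|^2/2)$. Hence $|L_N(\zeta)|\le Cw_N$ on $|\zeta|\le3/\sqrt N$. If $1\le N\le t$, Cauchy's estimate gives $|L_N'''(\mu)|\le CN^{3/2}w_N$, and so $|\Delta_\delta L_N|\le C\delta^3N^{3/2}w_N$. If $N=0$, this difference vanishes. The first term of (8) therefore contributes at most

$$CE_0\Big[N^{3/2}w_N\sum_{k\ge2:\,4^k\ge N}2^{-k}\Big]\le CE_0[Nw_N]$$

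to the sum in the lemma.

For the second term, note that $L_s(\mu)\le e^{\mu S_s}\le2w_s$ for $1\le s\le t$. Thus

$$\Pr\nolimits_\mu(N>t)\le\Pr\nolimits_\mu(N>s)\le2E_0[w_s;N>s].$$

Average over the integers $s\in(t/4,t]$ and multiply by $t$. These ranges are disjoint for different $k$, so the total contribution is at most $C\sum_sE_0[w_s;N>s]$. Now apply (7). ∎

*Proof of Theorem 2.* Conditions (A) and (B) are immediate, since $\dot g\ge1$. Let $a=\beta-1$, let $\bar X$ be the sample mean, and put $V=\sqrt n\{\theta(P_n^{\rm BB})-\bar X\}$.

Given $m$ positive observations, with $0<m<n$, the variable $\{1+\theta(P_n^{\rm BB})\}/2$ is ${\rm Beta}(m,n-m)$, the law of a uniform order statistic. For $m\in\{0,n\}$, we have $V=0$. Consequently, every moment of $V$ is bounded uniformly over datasets, and $V$ converges in law to $N(0,1-\mu^2)$ whenever $\bar X\to\mu\in(-1,1)$.

Suppose first that $\beta\le3$. Put $F_1(\mu)=E_\mu\cos\phi_T$ and $F_0(\mu)=E_\mu\cos V$. Take $\mu=j\delta$ with $j\in\{-2,-1,0,1\}$, and let $Y=\sqrt n(\bar X-\mu)$, which also has bounded moments. Then

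$$\phi_T-V=\beta\delta^aV\int_0^1\Big(j+\frac{Y+sV}{\delta\sqrt n}\Big)_+^a\,ds.$$

Also, $\cos\phi_T-\cos V=-(\phi_T-V)\sin V+O(|\phi_T-V|^2)$. For standard normal $V$, we have $E[V\sin V]=e^{-1/2}$. Along any sequence with $\delta\to0$ and $\delta\sqrt n\to\infty$, uniform integrability therefore gives

$$\delta^{-a}(F_1-F_0)(j\delta)\longrightarrow-\beta e^{-1/2}j_+^a.$$

Since $\beta e^{-1/2}>1/2$, there is a constant $K\ge4$ such that

$$|\Delta_\delta(F_1-F_0)|\ge\delta^a/2\qquad\text{for }K/\sqrt n\le\delta\le1/K.\tag{9}$$

A dataset fails to be regular only if $|\bar X|>1/\sqrt2$, which has probability at most $2e^{-cn}$ for $|\mu|\le1/2$. Hence the function $F$ of the given sampler is within $4e^{-cn}$ of $F_1$ on this range. Theorem 1, applied with the identity in place of $g$, gives a second sampler of bounded expected cost whose function $F$ is equally close to $F_0$. Applying Lemma 4 to both samplers and using (9), we get

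$$\frac12\sum_{k:\,K\le2^k\le\sqrt n/K}2^{k(3-\beta)}\le C(E_0N+1).$$

The left side has order $r_\beta(n)$, which tends to infinity. This proves the bound for $\beta\le3$.

For $\beta>3$, take regular datasets with means tending to $-1/4$ and $-1/2$. The corresponding laws $\Pi$ have different normal limits, so their total variation distance is eventually at least $c$. The event $N=0$, and the output on that event, depend only on the seed. Thus $\Pr(N\ge1)\ge c$.

In both cases, datasets that are not regular contribute at most $2ne^{-cn}$ to $E_0N$. So some regular dataset satisfies the bound, after decreasing $c$. ∎

### S3 The mean without regularity bounds

**Theorem 3.** *Let $T$ be the mean, let $\sigma^2$ be the variance of $\mathbb P_n$, and fix $\kappa\in(0,1/4)$.*

*(i) A sampler that is lossless on all datasets in $\mathbb R^n$ with $\sigma^2\ge\kappa$ has $N=n$ almost surely on each of them.*

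*(ii) A sampler that is lossless on all datasets in $[0,1]^n$ has $EN\ge c\sigma\sqrt n$ on each of them, where $c$ is universal.*

*(iii) There is a sampler that is lossless on all datasets in $[0,1]^n$ and has $EN\le C_\kappa\sqrt n$ whenever $\sigma^2\ge\kappa$.*

*Proof.* (i) We use an outlier argument similar to that of Jacob and Thiery (2015). Suppose that, for some $i$ and $t$, with positive probability $X_i$ is unread and $|Z|\le t$. This probability does not change as $X_i\to\infty$. However, $|\phi_T|\to\infty$ in probability, since $W_i\ne1/n$ almost surely. This is a contradiction.

(ii) Fix a set of indices $R$, and consider the event that the sampler reads exactly $R$ and returns $Z<-|R|/\sqrt n$. Its probability does not change if all observations outside $R$ are replaced by zero. The new dataset has mean at most $|R|/n$, so $\phi_T\ge-|R|/\sqrt n$ and the event has probability zero. Replacing the same observations by one treats the other tail. Hence $N\ge\sqrt n|Z|$ almost surely.

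The law $\Pi$ is an affine image of the uniform distribution on a simplex, so it is log-concave. It has mean zero and variance $n\sigma^2/(n+1)$. Comparability of the moments of log-concave laws gives $E|Z|\ge c\sigma$.

(iii) We first show that, if $\sigma>0$, the density $\pi$ of $\Pi$ satisfies

$$\pi(z)\ge cn^{-1/2}e^{-z^2/\sigma^2}\qquad\text{for }|z|\le\sigma^2\sqrt n/2.\tag{10}$$

Put $\psi_i=\bar X+z/\sqrt n-X_i$ and $e_i=(X_i-\bar X)z/(\sigma^2\sqrt n)$. Then $|e_i|\le1/2$, $\sum e_i=0$, and $\sum(1+e_i)\psi_i=0$. In particular, the $\psi_i$ take both signs. So there is $\lambda$ with all $1+\lambda\psi_i>0$ such that the numbers $\tilde\psi_i=\psi_i/(1+\lambda\psi_i)$ sum to zero. It follows that $\sum(1+\lambda\psi_i)^{-1}=n$, and hence $\sum|\tilde\psi_i|\le n$.

The numbers $(1+e_i)(1+\lambda\psi_i)$ average to one, so their product is at most one. Therefore

$$\prod_i(1+\lambda\psi_i)^{-1}\ge\prod_i(1+e_i)\ge e^{-\sum e_i^2}=e^{-z^2/\sigma^2}.$$

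Let $G_i$ be independent standard exponential variables. Their sum is independent of their proportions and has mean reciprocal $1/(n-1)$. The density of $\sum G_i\psi_i$ at zero is thus $\sqrt n\,\pi(z)/(n-1)$. By exponential tilting, it also equals $\prod(1+\lambda\psi_i)^{-1}$ times the density of $\sum G_i\tilde\psi_i$ at zero.

The last variable is log-concave, with mean zero and standard deviation at most $n$. The maximum of its density is therefore at least $1/(\sqrt{12}\,n)$. A log-concave density on the line is at least $e^{-1}$ times its maximum at its mean (Fradelizi, 1997). This proves (10).

We now define the sampler. If $n$ is below a large constant depending on $\kappa$, read all the data. Otherwise, run step 2 of Figure 1 for the mean, with $\Theta=[0,1]$, $\beta=4$, and $\kappa/4$ in place of $\kappa$. On every dataset, its output $z$ has a density $\tilde\pi(z)\le Ce^{-\gamma z^2}$, because each round succeeds with probability at least $c$. Set

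$$m=\lceil6\kappa^{-3/2}\sqrt n\,(1+|z|)\rceil.$$

If $m\le n$, sample $m$ observations without replacement, independently of the earlier draws. If their empirical variance is at least $\kappa/2$, return $z$ with probability $1-C_*/n$.

Let $\omega(z)$ be the probability of passing the variance check, with $\omega(z)=0$ if $m>n$. Early returns have subdensity $s=(1-C_*/n)\tilde\pi\omega$. In all other cases, read the full dataset and draw from the distribution proportional to $\Pi-s(z)\,dz$. This sampler is lossless provided that this last measure is nonnegative.

If $\sigma^2\ge\kappa/4$, nonnegativity follows from Lemma 3. Suppose instead that $\sigma^2<\kappa/4$ and $\omega(z)>0$. The variance of a subset is at most its average of $(X_i-\bar X)^2$. Hence $n\sigma^2\ge m\kappa/2$, and Hoeffding's (1963) inequality for sampling without replacement gives $\omega(z)\le e^{-m\kappa^2/8}$. The choice of $m$ then implies $|z|\le\sigma^2\sqrt n/2$ and $z^2/\sigma^2\le m\kappa^2/16$. By (10),

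$$s(z)/\pi(z)\le C\sqrt n\,e^{-m\kappa^2/16}\le1$$

for large $n$, because $m\ge\sqrt n$.

Finally, suppose that $\sigma^2\ge\kappa$. Step 2 has bounded expected cost, and $Em=O(\sqrt n)$. The event $m>n$ has probability at most $Ce^{-cn}$. By Hoeffding's inequality for the first two moments, the variance check fails with probability at most $Ce^{-c\sqrt n}$. The full dataset is therefore read with probability $O(1/n)$, and $EN=O(\sqrt n)$. ∎
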